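# A Universality Theorem for Games with ReLU Payoffs, or: Can Neural Nets Solve Their Own Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed strategies in continuous games are often represented by generators, that is, neural nets fed with noise. By the limited-capacity minimax theorem, poly(1/ε) parameters suffice for an ε-equilibrium. We ask what happens as ε → 0 when the payoff is itself a finite ReLU network. Our main result is that such games are universal, already on the unit square and with one hidden layer. The sets of distributions that their optimal strategies induce on a subinterval are exactly the nonempty sets defined by a computable list of linear inequalities. The distributions they can force with a polynomial loss in bits of precision are exactly those computable in exponential time. As a consequence, it is undecidable whether finitely many generators reach an exact equilibrium. Generators of size polylog(1/ε) always suffice if EXP ⊆ P/poly, and they fail for some fixed game unless EXP ⊆ NP/poly.

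## 1 INTRODUCTION

A player with a continuum of actions can randomize by passing noise through a neural net. Gidel et al. (2021) call the resulting game a *latent matrix game*. They show that one pair of ReLU nets reaches an ε-equilibrium, with a number of parameters that grows polynomially in 1/ε.

Some growth is to be expected, since an arbitrary Lipschitz payoff contains infinitely much information. A payoff with a finite description might behave better. Polynomial games, for instance, always have finitely supported equilibria. This suggests the question: *if the payoff is a finite neural net, how much capacity do the players need?*

Our main contribution is Theorem 1, which characterizes the distributions that such a game can force a player to generate. Computability is the only restriction, even for a payoff with two inputs and one hidden layer. Two consequences answer the question.

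- At ε = 0, it is undecidable whether any finite capacity suffices. When one does, no computable function of the payoff bounds it (Theorem 2).
- As ε → 0, a polylog(1/ε) bound on the capacity is equivalent to a collapse in circuit complexity. Under an exponential hardness assumption, the polynomial dependence on 1/ε is necessary for one fixed game (Theorem 3).

The proofs are collected in the appendix.

## 2 RELATED WORK

**Neural strategies.** The existence theorems of Arora et al. (2017) and Gidel et al. (2021) sparsify a mixed equilibrium as in Lipton and Young (1994), and then store it in one network. Dou et al. (2019) and Martin and Sandholm (2022) train generators for continuous games. These works do not give lower bounds on the capacity needed for a fixed payoff.

**Games on the square.** Polynomial and separable games have finitely supported equilibria (Dresher et al., 1950; Stein et al., 2008). The closest results to ours go in the other direction. Glicksberg and Gross (1953) built continuous payoffs with prescribed optimal strategies, but these payoffs contain infinitely many data about the targets. Gross (1957) found a rational-function payoff whose solution is the Cantor distribution. Kroupa and Majer (2014) gave conditions for finite support in a class of piecewise linear games. To our knowledge, no characterization like Theorem 1, and no undecidability result, was known for continuous piecewise linear or semialgebraic games on the square.

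**Universality.** Piecewise affine maps of the plane simulate Turing machines, with one stack per coordinate (Moore, 1990; Koiran et al., 1994). Our player has a single coordinate. Conway (1972) stores several counters in one number using distinct primes. We use the primes 2 and 3 to store two stacks, which keeps the precision linear in their height. The form of Theorem 1 is inspired by the universality theorems of Hochman (2009) for subshifts and Cooper et al. (2018) for graph limits.

**Succinct games.** Solving a zero-sum game given by a circuit is EXP-complete (Feigenbaum et al., 1995). There the game grows with the instance, whereas we fix the game and vary only ε. To check a long computation robustly, we borrow the low-degree technique of Fortnow and Lund (1993) and Feige and Kilian (1997), together with the linearization operator of Shen (1992).

## 3 MOTIVATION: A GAME WITH SIX NEURONS

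A *generator* is a ReLU net $g:[0,1]\to[0,1]^d$. It plays the law of $g(z)$, where $z$ is uniform. For a signed measure $\nu$ on $[0,1]$, write
$$\Phi_\nu(t)=\int (t-x)_+\,d\nu(x),\qquad |\nu|_\Phi=\sup_{0\le t\le2}|\Phi_\nu(t)|.$$
The second derivative of $\Phi_\nu$ is $\nu$. An opponent who chooses the bias $t$ can therefore test an identity between measures.

**Example 1.** Let
$$k(x,t)=(t-x)_+-\tfrac12\big(t-\tfrac x3\big)_+-\tfrac12\big(t-\tfrac{x+2}3\big)_+,\qquad u(x,y)=k(x,2y-1)-k(x,1-2y).$$
Given a distribution $P$, let $P'$ be the average of its images under $x\mapsto x/3$ and $x\mapsto(x+2)/3$. Then
$$\min_{y\in[0,1]}\int u(x,y)\,dP(x)=-\max_{t\in[0,1]}|\Phi_P(t)-\Phi_{P'}(t)|.$$
This vanishes exactly when $P=P'$. So the maximizer's only optimal strategy is the Cantor distribution, which no finite mixture of generators produces.

This equilibrium is still cheap to approximate. A net with polylog(1/ε) parameters can read binary digits of $z$ and rewrite them in base 3. One might hope that every finite payoff has an equilibrium this simple.

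## 4 AN ASSUMPTION ON THE PAYOFF

**Assumption 1.** Both players choose actions in $[0,1]^d$. The payoff $u(x,y)$, which the $x$-player maximizes, is a ReLU net with rational weights.

We call $u$ a *ReLU game*. It is *shallow* if $d=1$ and $u(x,y)=\sum_i c_i(a_ix+b_iy+e_i)_+$.

Let $V(u)$ be the value in mixed strategies, and put $u(P,y)=\int u(x,y)\,dP(x)$. A strategy $P$ is *ε-optimal* if $\min_y u(P,y)\ge V(u)-\varepsilon$, and similarly for the minimizer. Constant nets already provide best responses, so limiting the opponent's capacity does not weaken this requirement.

Linear programming on a grid computes $V(u)$ within $2^{-n}$, and $2^{-n}$-optimal strategies, in time $2^{O(n)}$.

Our games use part of the action interval as working space. The next definition isolates the remaining part.

**Definition 1 (Window).** For rational $N\ge3$, let $P^N$ be the law of $Nx$ given $Nx\le2$, where $x\sim P$. We call $N$ a *window* of a shallow game if all optimal $P$ give the same positive mass to $[0,1/N]$ and no mass to $(1/N,3/N)$. In that case set
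$$\mathcal C(u,N)=\{P^N: P\text{ optimal}\}.$$

Let $W$ denote the Wasserstein-1 distance.

**Definition 2 (Forcing).** A game with window $N$ *forces $\pi$ with exponent $k$* if there is a constant $C$ with the following property. For all $n\ge1$, every $2^{-Cn^k}$-optimal $P$ satisfies $P([0,2/N])\ge1/C$ and $W(P^N,\pi)\le2^{-n}$.

A *test* is a continuous piecewise linear function on $[0,1]$ with rational data. A set of probability measures on $[0,1]$ is *effective* if it equals $\{\mu:\mu(f_j)\ge0\ \forall j\}$ for a computable sequence of tests $f_j$.

A measure $\pi$ is *computable* if an algorithm, given $n$, outputs a finitely supported rational distribution within $W$-distance $2^{-n}$ of $\pi$. In that case $\{\pi\}$ is effective, since one can list the tests with $\pi(f)>0$. *Exponential time* means $2^{n^{O(1)}}$.

## 5 A UNIVERSALITY THEOREM

**Theorem 1 (Informal).** *Shallow games can impose any computable list of linear constraints on a player's window. They can force any distribution computable in exponential time. They can do nothing more.*

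The proof has three steps: (i) in §5.1, one hidden layer enforces linear relations between rescaled measures; (ii) in §5.2, such relations run linear-space algorithms; (iii) in §5.3, one game plays an infinite sequence of matrix games and ties their solutions to its window.

### 5.1 From Equations Between Measures to Games

A *system* has finitely many unknown finite nonnegative measures $\mu_1,\dots,\mu_k$ on $[0,1]$. It has finitely many conditions of the form
$$\Phi_E\ge0\ \text{ on }[0,2],\qquad E=\rho+\sum_i c_i\,S_i\mu_{r_i}.$$
Here $\rho$ is a finitely supported signed measure, each $S_i:[0,1]\to[0,1]$ is affine with positive slope, and $S\mu$ is the image measure. All data are rational.

An *η-solution* satisfies $\Phi_E\ge-\eta$ for every condition. An equation $E=0$ stands for the two conditions given by $\pm E$. An inequality $E\ge0$ between measures stands for an equation with a new slack unknown.

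**Proposition 1.** *From a system and an integer $B\ge1$, one can compute a shallow game $u$ and a number $N$ such that:*

*(a) Some action $y_0$ satisfies $u(\cdot,y_0)\le0$.*

*(b) The strategies with $\min_yu(P,y)\ge0$ are exactly the following. Take a solution of total mass at most $B$, place rescaled copies of $\mu_1/B,\dots,\mu_k/B$ on $k$ fixed disjoint intervals, and put the remaining mass on one further interval. The first interval is $[0,1/N]$, and the others lie in $[3/N,1]$.*

*(c) If $\min_yu(P,y)\ge-\eta$, then some η-solution of total mass at most $B$ satisfies*
$$\Big|B\int_{Nx\le2}g(Nx)\,dP-\mu_1(g)\Big|\le2B\eta$$
*for all 1-Lipschitz $g:[0,2]\to[-2,2]$.*

### 5.2 Running an Algorithm Inside a Mixed Strategy

Identify a binary string $v$ with the point
$$\langle v\rangle=\sum_iv_i2^{-i}+2^{-|v|}/6.$$
For a partial map $F$ on strings, write $(Fz)(w)=\sum_{F(v)=w}z(v)$.

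A *program* has finitely many unknown nonnegative summable functions $z_r$ on strings. It has finitely many pointwise inequalities $\rho+\sum_ic_iF_iz_{r_i}\ge0$, with rational data and finitely supported $\rho$. Each $F_i$ is computed by an always-halting machine in linear space, output included.

**Proposition 2.** *From a program one can compute a system whose unknowns include the $z_r$, a bound $B$, and a rational $\kappa_0\in(0,1/12)$ that depends only on the machines, such that:*

*(a) Every solution of the program with $z_r(v)\le\kappa_0^{|v|+1}$ extends to a solution of the system of total mass at most $B$. The extension is finitely supported if the $z_r$ are.*

*(b) For every η-solution of the system with $0\le\eta\le1$, there are nonnegative functions $\hat z_r$ on strings with $|z_r-\hat z_r|_\Phi\le C\eta^{1/9}$. They violate each inequality of the program by at most $C\eta^{1/9}$ in $\ell_1$.*

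### 5.3 Infinitely Many Matrix Games in One Game

Let $A_n$, for $n\ge1$, be a matrix with rows $e\in\{0,1\}^n$ and columns $v\in\{0,1\}^{2n}$. Suppose that its entries lie in $2^{-n}\mathbb Z\cap[-1,1]$ and are computable in space $O(n)$. We view a probability vector $z_n$ on the columns as a measure on $[0,1]$.

**Proposition 3.** *From $(A_n)$ one can compute a shallow game $u$ with $V(u)\le0$, and a number $N$, such that:*

*(a) Let $\mu$ be a probability measure on $[0,1]$. Suppose that for every $n$, some probability vector satisfies $A_nz_n\ge0$ and $W(\mu,z_n)\le2^{-n}$. Then $V(u)=0$, $N$ is a window, and $\mu\in\mathcal C(u,N)$.*

*(b) There is a constant $C$ with the following property. If $n\ge C$ and $\min_yu(P,y)\ge-2^{-Cn}$, then $P([0,2/N])\ge1/C$, and some probability vector satisfies $A_nz_n\ge-2^{-n}$ and $W(P^N,z_n)\le2^{-n/3}$.*

### 5.4 Which Distributions Can a ReLU Game Force?

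Suitable choices of the matrices $A_n$ give the full statement.

**Theorem 1.**

1. *A set of probability measures on $[0,1]$ equals $\mathcal C(u,N)$ for some shallow game and window if and only if it is nonempty and effective.*
2. *A probability measure $\pi$ on $[0,1]$ is forced by a shallow game, with some exponent, if and only if it is computable in exponential time.*
3. *If $\Phi_\pi(t)$ can be computed within $2^{-n}$ in space $O(n)$ for $n$-bit $t\in[0,1]$, then a shallow game forces $\pi$ with exponent 1.*

The proofs of the "only if" directions do not use shallowness. Deeper payoffs on the square therefore force nothing new.

## 6 APPLICATION: THE CAPACITY OF AN EQUILIBRIUM

A single generator has connected support, so it cannot play even two atoms exactly. At ε = 0 we therefore allow finite mixtures of generators, which form the convex hull used by Gidel et al.

**Theorem 2.** *From a Turing machine $M$ one can compute shallow games $u_M$ and $u'_M$ such that:*

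1. *The game $u_M$ has an equilibrium in finite mixtures of generators if and only if $M$ halts. If $M$ halts after $T$ steps, there is a finitely supported equilibrium, but every optimal mixture of the maximizer has at least $\log_2T$ parameters in total.*
2. *$V(u'_M)<0$ if $M$ halts, and $V(u'_M)=0$ otherwise.*

In particular, the size of an exact equilibrium has no computable bound. Also, the sign of the value is undecidable, although the value can be computed to any precision.

For ε > 0 we return to single networks. Let $\operatorname{cap}_u(\varepsilon)$ be the least $p$ such that each player has an ε-optimal generator with at most $p$ parameters, all in $[-1,1]$. The depth is unrestricted.

**Theorem 3.** *The following are equivalent.*

*(a) For every ReLU game, $\operatorname{cap}_u(\varepsilon)$ is bounded by a polynomial in $\log(1/\varepsilon)$.*

*(b) The same holds for every shallow game.*

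*(c) Let $(\pi_n)$ be any sequence of distributions on $\{0,1\}^n$ whose probabilities are rational and computable in exponential time. Then polynomial-size Boolean circuits, fed with fair bits, sample $\pi_n$ within total variation $2^{-n}$.*

*These statements follow from* EXP ⊆ P/poly, *and they imply* EXP ⊆ NP/poly.

*Moreover, suppose that some language decidable in linear space needs nondeterministic circuits of size $2^{\Omega(n)}$ at all large lengths. Then there are a shallow game and $c>0$ with $\operatorname{cap}_u(\varepsilon)\ge\varepsilon^{-c}$ for all small ε.*

The inclusion EXP ⊆ NP/poly would collapse the polynomial hierarchy (Yap, 1983). On the other hand, an unconditional refutation of (a) would prove EXP ⊄ P/poly.

## 7 DISCUSSION

Finite neural nets are not closed under taking equilibria. Each neuron of the payoff lets the minimizer inspect a rescaled copy of the maximizer's strategy. Relations between finitely many copies propagate through all scales, and they can carry an arbitrary computation. The approximation error in the limited-capacity theorem therefore persists even when the game is itself a finite network.

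Our games are built for this purpose, and we make no claim about typical payoffs or about Colonel Blotto. We also leave open which distributions are forced with exponent 1. That class lies between linear space and time $2^{O(n)}$.

## References

- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.
- J. H. Conway. Unpredictable iterations. Number Theory Conference, Boulder, 1972.
- J. Cooper, D. Král', T. Martins. Finitely forcible graph limits are universal. Adv. Math., 2018.
- Z. Dou, X. Yan, D. Wang, X. Deng. Finding mixed strategy Nash equilibrium for continuous games through deep learning. arXiv:1910.12075, 2019.
- M. Dresher, S. Karlin, L. Shapley. Polynomial games. Contributions to the Theory of Games I, 1950.
- U. Feige, J. Kilian. Making games short. STOC, 1997.
- J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. Structure in Complexity Theory, 1995.
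- L. Fortnow, C. Lund. Interactive proof systems and alternating time-space complexity. Theoret. Comput. Sci., 1993.
- G. Gidel, D. Balduzzi, W. M. Czarnecki, M. Garnelo, Y. Bachrach. A limited-capacity minimax theorem for non-convex games. AISTATS, 2021. arXiv:2002.05820.
- I. Glicksberg, O. Gross. Notes on games over the square. Contributions to the Theory of Games II, 1953.
- S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC, 1986.
- O. Gross. A rational game on the square. Contributions to the Theory of Games III, 1957.
- M. Hochman. On the dynamics and recursive properties of multidimensional symbolic systems. Invent. Math., 2009.
- P. Koiran, M. Cosnard, M. Garzon. Computability with low-dimensional dynamical systems. Theoret. Comput. Sci., 1994.
- T. Kroupa, O. Majer. Optimal strategic reasoning with McNaughton functions. Int. J. Approx. Reason., 2014.
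- R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.
- C. Martin, T. Sandholm. Finding mixed-strategy equilibria of continuous-action games without gradients using randomized policy networks. arXiv:2211.15936, 2022.
- C. Moore. Unpredictability and undecidability in dynamical systems. Phys. Rev. Lett., 1990.
- A. Shen. IP = PSPACE: simplified proof. J. ACM, 1992.
- N. Stein, A. Ozdaglar, P. Parrilo. Separable and low-rank continuous games. Int. J. Game Theory, 2008.
- C. Yap. Some consequences of non-uniform conditions on uniform classes. Theoret. Comput. Sci., 1983.

## A Proofs for Section 5

We write $\|\nu\|$ for the total variation norm. Constants $C$ may depend on the system or game, but not on $n$ or $\eta$.

For a test $f$, set $[f]=2\|f\|_\infty+\operatorname{Lip}f+\operatorname{Var}f'$. If $f'$ jumps by $\Delta_j$ at $t_j$, then on $[0,1]$
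$$f(x)=f(1)\big((2-x)_+-(1-x)_+\big)-f'(1^-)(1-x)_++\sum_j\Delta_j(t_j-x)_+.$$
Hence, for affine $S:[0,1]\to[0,1]$,
$$|\nu(f)|\le[f]\,|\nu|_\Phi,\qquad [f\circ S]\le[f],\qquad |S\nu|_\Phi\le6|\nu|_\Phi. \tag{1}$$
Suppose that $\|\nu\|\le C$ and that $g$ is 1-Lipschitz with $|g|\le2$. Interpolating $g$ at mesh $h$ gives $|\nu(g)|\le C(h+|\nu|_\Phi/h)$, so
$$|\nu(g)|\le C|\nu|_\Phi^{1/2}. \tag{2}$$

### A.1 Proof of Proposition 1

We work on a rectangle and rescale it to the unit square at the end. Let the conditions be $E_1,\dots,E_h$. Add the trivial condition $E_0=0$ and an unused unknown $\mu_{k+1}$. Let $a\le1$ be the least slope in the system. Set
$$X_r=4(h+1)(r-1)/a,\qquad Y_e=4e,\qquad \mathcal X=\bigcup_r[X_r,X_r+1],\qquad \mathcal Y=\bigcup_e[Y_e,Y_e+2].$$
The rectangle is $[0,N]\times[0,Y_h+2]$, where $N=X_{k+1}+1$.

The function $\Lambda(t)=t_+-3(t-2)_++2(t-3)_+$ equals $t_+$ for $t\le2$ and vanishes outside $(0,3)$. For each term $cS\mu_r$ of $E_e$, form the ridge
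$$Bc\,\Lambda\big(y-Y_e-S(x-X_r)\big).$$
Let $x=X_{r'}+s$ and $y=Y_{e'}+t$, with $s\in[0,1]$ and $t\in[0,2]$. The argument of $\Lambda$ is then $t-S(s)\in[-1,2]$ plus an offset. The offset is zero if $(r',e')=(r,e)$, and it has absolute value at least 4 otherwise. So the ridge vanishes on every block except its own.

Let $u_0$ be the sum of all ridges and of a piecewise linear function of $y$ that equals $\Phi_\rho(y-Y_e)$ on $[Y_e,Y_e+2]$, where $\rho$ is the constant term of $E_e$. If $P$ is carried by $\mathcal X$, let $\mu_r$ be $B$ times its restriction to the $r$-th interval, translated to $[0,1]$. Then
$$u_0(P,Y_e+t)=\Phi_{E_e}(t).$$

Let $L-1$ be a rational Lipschitz constant of $u_0$ in each variable, and put
$$u=u_0-L\operatorname{dist}(x,\mathcal X)+L\operatorname{dist}(y,\mathcal Y).$$
This game is shallow. Moving $y$ to a nearest point of $\mathcal Y$ does not increase $u$. Moving $x$ to a nearest point $\bar x\in\mathcal X$ increases $u$ by at least $|x-\bar x|$. In particular $u(x,Y_0)\le-|x-\bar x|$, which proves (a).

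If $\min_yu(P,y)\ge-\eta$, then $\mathbb E_P|x-\bar x|\le\eta$, and the law of $\bar x$ gives an η-solution. Taking $\eta=0$ gives one direction of (b). The other follows by moving $y$ to $\mathcal Y$. Finally, (c) follows from
$$\big|g(x)\mathbf 1_{x\le2}-g(\bar x)\mathbf 1_{\bar x\le1}\big|\le2|x-\bar x|.\qquad∎$$

### A.2 Proof of Proposition 2

**Step 1: two stacks in one number.** Let $T_2x=2x\bmod1$ and $T_3x=3x\bmod1$. Their inverse branches are $\sigma_s(x)=(x+s)/2$ and $\tau_s(x)=(x+s)/3$. Put $x_0=1/6$, so that $\langle v\rangle=\sigma_{v_1}\cdots\sigma_{v_{|v|}}(x_0)$. For a ternary string $w$, put $\langle w\rangle'=\tau_{w_1}\cdots\tau_{w_{|w|}}(x_0)$.

The set $\mathcal Z_{a,b}=\{x\in[0,1):T_2^aT_3^bx=x_0\}$ consists of the $2^a3^b$ reduced fractions $(1+6j)/(2^{a+1}3^{b+1})$. These sets are therefore disjoint. The map
$$\mathcal Z_{a,b}\to \mathcal Z_{a,0}\times \mathcal Z_{0,b},\qquad x\mapsto(T_3^bx,\,T_2^ax)$$
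is injective because $2^a$ and $3^b$ are coprime. By counting, it is bijective.

Let $\langle v,w\rangle$ be the preimage of $(\langle v\rangle,\langle w\rangle')$, and let $\mathcal Z$ be the set of all these points. Since $T_2$ and $T_3$ commute,
$$T_2\langle sv,w\rangle=\langle v,w\rangle,\qquad T_3\langle v,sw\rangle=\langle v,w\rangle,\qquad \langle v,\emptyset\rangle=\langle v\rangle.$$
Thus $T_2$ and $T_3$ each pop one stack and leave the other unchanged.

The *height* of $\langle v,w\rangle$ is $|v|+|w|$. Put $\lambda=1/360$, and let $\omega$ give mass $\lambda^h$ to every point of height $h$. Write $L_2\nu=\sum_s\sigma_s\nu$ and $L_3\nu=\sum_s\tau_s\nu$.

**Step 2: rounding.** Our system will consist of inequalities between measures. They use only the identity and the five maps $\sigma_s,\tau_s$, and their constant terms are carried by $\mathcal Z$. We include an unknown $\mu_*$ and the inequalities
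$$\mu_*\le\delta_{x_0}+\lambda(L_2+L_3)\mu_*,\qquad \mu\le\mu_*\ \text{ for every other non-slack unknown }\mu. \tag{3}$$

**Lemma 1.** *In any such system, the non-slack unknowns of an η-solution with $\eta\le1$ can be changed by $C\eta^{1/9}$ in $|\cdot|_\Phi$ so that they are carried by $\mathcal Z$, and so that the negative part of every inequality has norm at most $C\eta^{1/9}$.*

*Proof.* Suppose first that $\eta>0$. By (1), each inequality $E\ge0$ gives $E(f)\ge-\eta[f]$ for every test $f\ge0$.

Let $G_K=6^{-K}\mathbb Z\cap[0,1]$ and $f=\operatorname{dist}(\cdot,G_K)$. Then $[f]\le C6^K$, and $f$ vanishes at all points of height less than $K$. Iterating the first inequality of (3) gives
$$\mu_*(f)\le\sum_{j\ge K}(5\lambda)^j+\eta[f]\sum_{j\ge0}(5\lambda)^j.$$
So every non-slack unknown satisfies $\mu(f)\le\Delta:=C\big((5\lambda)^K+6^K\eta\big)$.

Move all mass to the nearest point of $G_K$. This changes the integral of a function $g$ by at most $\Delta\operatorname{Lip}g$. For $K$ above a fixed constant, each expression $E$ is now carried by $G_{K+1}$. Testing it against the hat functions of that grid shows that each atom has mass at least $-C6^K\Delta$. Hence
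$$\|E^-\|\le C\,36^K\Delta\le C\big(2^{-K}+216^K\eta\big).$$
Choose $K=\log_{432}(1/\eta)+O(1)$. Since $432<2^9$, this bound is at most $\xi:=C\eta^{1/9}$. If $\eta=0$, skip the rounding and take $\xi=0$.

The five maps send $\mathcal Z$ into itself, so (3) gives $\mu_*(\mathcal Z^c)\le5\lambda\mu_*(\mathcal Z^c)+\xi$. Every non-slack unknown therefore has mass $O(\xi)$ outside $\mathcal Z$. Delete this mass. ∎

**Step 3: reading the top symbols.** For $s\in\{0,1\}$, let $U_s\subset \mathcal Z$ be the set where the first stack has top symbol $s$. Let $U_\bot$ be the set where it is empty. Add unknowns satisfying
$$m\le\delta_{x_0}+\lambda L_2m,\qquad m_s\le\lambda\sigma_sm+\lambda L_3m_s,\qquad m_\bot\le\delta_{x_0}+\lambda L_3m_\bot. \tag{4}$$
Exchanging the roles of 2 and 3 gives unknowns $m'$ and $m'_s$ for the second stack.

The restrictions of $\omega$ to the strings, to $U_s$ and to $U_\bot$ solve (4), and $\mu_*=\omega$ solves the first inequality of (3). These statements remain true if all the measures are truncated at a common height.

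Conversely, suppose that (4) holds up to norm $\xi$. The strings are preserved by the maps $\sigma$, and each $U_s$ is preserved by the maps $\tau$. The last argument of Lemma 1 then shows that $m$ has mass $O(\xi)$ outside the strings. It next shows that $m_s$ has mass $O(\xi)$ outside $U_s$, for $s\in\{0,1,\bot\}$.

**Step 4: machines.** Implement each map $F$ by a deterministic two-stack machine. A step reads the state and the two top symbols, changes the state, and performs one push or one legal pop. The machine starts at $\langle v,\emptyset\rangle$. It either rejects, or accepts at $\langle F(v),\emptyset\rangle$. All heights are at most $a(|v|+1)$, for one integer $a\ge1$ common to all the machines.

To express $z'=Fz$, require $z\le m$. For every state $q$ and pair of top symbols $(i,j)$, introduce an unknown with
$$\mu_{qij}\le m_i,\qquad \mu_{qij}\le m'_j.$$
For non-halting $q$, introduce also an unknown $\nu_{qij}$ for the mass after the step.

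- To pop the first stack, require $T_2\mu_{qij}=\nu_{qij}$.
- To push $s$ on the first stack, require $T_2\nu_{qij}=\mu_{qij}$ and $\nu_{qij}\le m_s$.

Here $T_2\mu=\nu$ abbreviates $\mu=\sigma_0\rho_0+\sigma_1\rho_1$ and $\nu=\rho_0+\rho_1$, with new unknowns $\rho_0,\rho_1$. The second stack is treated in the same way.

For each state $q$, require $\sum_{ij}\mu_{qij}$ to equal the sum of the $\nu$'s entering $q$, plus $z$ if $q$ is initial. Let $z'$ be $\sum_{ij}\mu_{qij}$ for the accepting state. Finally, require $z_r\le m$ for all $r$, and write the inequalities of the program in terms of the outputs $z'$.

**Proof of (a).** Take $\kappa_0=\lambda^a/2$. Put mass $z(v)$ on every configuration in the run from $v$, and sum over $v$. A halting run never repeats a configuration. So a configuration of height $h$ receives mass at most
$$\sum_{l\ge\max(1,h/a)}2^{l-1}\kappa_0^l\le\lambda^h.$$
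Every non-slack unknown is thus at most $\omega$, and all inequalities hold with the measures of Step 3. Since $\|\omega\|\le2$, this also gives a computable bound $B$. If the $z_r$ are finitely supported, truncate the measures of Step 3 above all heights that occur.

**Proof of (b).** Apply Lemma 1 and put $\xi=\eta^{1/9}$. Let $\hat z$ be the restriction of the rounded $z$ to the strings, which removes mass $O(\xi)$.

Let $\mu$ be the measure on configurations whose component at state $q$ is $\sum_{ij}\mu_{qij}$. Let $\Gamma$ advance mass by one step and discard the mass on halting configurations. The map $T_2:U_s\to \mathcal Z$ is a bijection, and its inverse pushes $s$. Step 3 and the machine equations therefore give
$$\mu=\hat z+r+\Gamma\mu,\qquad \|r\|\le C\xi,$$
where $\hat z$ is placed in the initial state.

Let $H$ denote restriction to accepting configurations. A trajectory accepts at most once, so $\sum_t\|H\Gamma^t\nu\|\le\|\nu\|$ for every signed $\nu$. In particular $H\Gamma^t\mu\to0$, and iteration yields
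$$H\mu=\sum_{t\ge0}H\Gamma^t(\hat z+r).$$
Hence $\|H\mu-F\hat z\|\le C\xi$. Each output $z'$ is therefore within $C\xi$ of $F\hat z$, which proves (b). ∎

### A.3 Proof of Proposition 3

**The system.** Write a string of length $4n$ as $e\,i\,v$, with $|e|=|i|=n$ and $|v|=2n$. Define the following linear-space maps, undefined on all other inputs.

- $\mathrm{App}(v)=11v$ and $\mathrm{Len}(v)=1^{|v|}$, for every string $v$.
- $\mathrm{Pad}(v)=0^{2n-1}1v$, for $|v|=2n\ge2$.
- $\mathrm{Last}(eiv)=v$.
- $\mathrm{Next}(eiv)$ adds 1 modulo $4^n$ to the prefix $ei$.
- $F^\pm(eiv)=e$ if $i$, read as an integer, is less than $\pm2^nA_n(e,v)$.

Put $\kappa=\kappa_0^5$, and apply Proposition 2 to the program
$$\ell=\kappa\delta_{11}+\kappa\,\mathrm{App}\,\ell,\qquad \mathrm{Len}\,z=\ell,\qquad \beta=\mathrm{Pad}\,z, \tag{5}$$
$$\mathrm{Next}\,\zeta=\zeta,\qquad \mathrm{Last}\,\zeta=z,\qquad F^+\zeta\ge F^-\zeta. \tag{6}$$
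Let $Q(x)=x/4$ and $S_n(x)=4^{-n}(1+x)$, so that $\langle\mathrm{Pad}(v)\rangle=S_n\langle v\rangle$. Add three unknowns $\mu,\alpha,\gamma$, which are not subject to (3), and the conditions
$$\alpha=\kappa S_1\mu+\kappa Q\alpha,\qquad \gamma=\tfrac\kappa2(\delta_{1/4}+Q\gamma),\qquad |\Phi_{\alpha-\beta}|\le\tfrac6\kappa\Phi_\gamma. \tag{7}$$
Apply Proposition 1 with $\mu_1=\mu$ and with $B$ increased by 3.

Given $\mu$ and probability vectors $z_n$, the *intended values* are
$$\ell=\sum_n\kappa^n\delta_{1^{2n}},\qquad z=\sum_n\kappa^nz_n,\qquad \zeta(eiv)=(\kappa/4)^nz_n(v),$$
$$\alpha=\sum_n\kappa^nS_n\mu,\qquad \beta=\sum_n\kappa^nS_nz_n,\qquad \gamma=\sum_n(\kappa/2)^n\delta_{4^{-n}}.$$
They satisfy all the equations in (5)–(7). With $D_m=\Phi_{\mu-z_m}$, they also satisfy
$$(F^+\zeta-F^-\zeta)(e)=(\kappa/2)^n(A_nz_n)(e),\qquad \Phi_{\alpha-\beta}(y)=\sum_{m\ge1}(\kappa/4)^mD_m(4^my-1). \tag{8}$$
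Each $D_m$ vanishes on $(-\infty,0]$ and is affine on $[1,\infty)$.

**Proof of (b).** Take the η-solution given by Proposition 1(c), apply Proposition 2(b), and put $\xi=\eta^{1/9}$. By (5), there are probability vectors $z_n$ such that $\hat z$ and $\hat\beta$ are within $C\xi$ of their intended values in $\ell_1$.

On strings of length $4n$, average $\hat\zeta$ over the $4^n$ powers of $\mathrm{Next}$. By (6), this shows that $\hat\zeta$ is within $C4^n\xi$ of its intended value on those strings. Hence
$$A_nz_n\ge-C(8/\kappa)^n\xi. \tag{9}$$

By (1), the operator $\kappa Q$ contracts $|\cdot|_\Phi$ by a factor of at least 2. So $\alpha$ and $\gamma$ are within $2\eta$ of their intended values. The intended values therefore satisfy the last condition of (7) up to $C\xi$.

Evaluate that condition at $y=S_n(t)$, for $t\in[-\frac12,2]$. There $\Phi_\gamma(y)\le6(\kappa/8)^n$. In (8), the terms with $m<n$ vanish, and the terms with $m>n$ are affine in $t$. So some affine function $b$ satisfies
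$$|D_n+b|\le\theta:=C2^{-n}+C(4/\kappa)^n\xi\quad\text{on }[-\tfrac12,2].$$
Since $D_n=0$ on $[-\frac12,0]$, we have $|b|\le\theta$ there, and hence $|b|\le9\theta$ on $[0,2]$. Thus
$$|\mu-z_n|_\Phi\le10\theta. \tag{10}$$

Take $\eta=2^{-Cn}$ with $C$ large. Then (9) gives $A_nz_n\ge-2^{-n}$, and $\theta=O(2^{-n})$. By (2) and Proposition 1(c),
$$BP([0,2/N])=1+O(2^{-n/2}),\qquad W(P^N,z_n)=O(2^{-n/2}).$$
This proves (b).

**Proof of (a).** The intended values solve (5) and (6), and they obey the bound in Proposition 2(a). It remains to check the last condition of (7). By hypothesis, $|D_m|\le2^{-m}$.

For $0<y\le2$, let $n\ge1$ be least with $4^{-n}<y$. The terms of (8) with $m<n$ vanish, so $|\Phi_{\alpha-\beta}(y)|\le2(\kappa/8)^n$. The atom of $\gamma$ at $4^{-n-1}$ gives $\Phi_\gamma(y)\ge\frac{3\kappa}8(\kappa/8)^n$. So the condition holds.

By Proposition 1, $V(u)=0$ and $\mu=P^N$ for some optimal $P$. Finally, (10) with $\eta=0$ and $n\to\infty$ shows that $\|\mu\|=1$ in every exact solution. Hence $N$ is a window. ∎

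### A.4 Proof of Theorem 1

Say that $z_n$ *follows* $\mu$ if the first $n$ bits of $v\sim z_n$ have the law of the first $n$ binary digits of $x\sim\mu$, where $1=0.11\ldots$. Then $W(\mu,z_n)\le2^{-n}$, whatever the last $n$ bits are.

**Part 1, sufficiency.** Scale the tests $f_0,f_1,\dots$ so that they are 1-Lipschitz and bounded by $1/2$. Given $n$, let $2^j$ be the largest power of 2 dividing $n$. Put $g_n=f_j$ if the algorithm outputs $f_j$ within $n$ steps, and $g_n=0$ otherwise. Each $f_j$ occurs infinitely often in this sequence.

Let $A_n(e,v)$ be $g_n(\langle v\rangle)+2^{-n}$, rounded up to a multiple of $2^{-n}$. This is computable in space $O(n)$.

If $\mu$ passes all the tests and $z_n$ follows $\mu$, then $A_nz_n\ge0$. So $\mu\in\mathcal C(u,N)$ by Proposition 3(a). Conversely, if $\min_yu(P,y)\ge0$, then Proposition 3(b) gives
$$P^N(g_n)\ge-3\cdot2^{-n}-2^{-n/3}$$
for all large $n$. Thus $P^N$ passes every test.

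The construction is effective, and it also applies when no measure passes all the tests. In that case it yields $V(u)<0$.

**Part 1, necessity.** For a test $f$, let $\tilde f(x)=f(Nx)$ on $[0,1/N]$, let $\tilde f=0$ on $[2/N,1]$, and interpolate linearly in between. For optimal $P$, the number $P(\tilde f)$ is a fixed positive multiple of $P^N(f)$. Hence $\mathcal C=\mathcal C(u,N)$ is nonempty, convex and compact.

We claim that
$$\min_{\mu\in\mathcal C}\mu(f)>0\iff V(u-s\tilde f)<V(u)\ \text{ for some rational }s>0.$$
Every optimal $P$ satisfies $V(u)-sP(\tilde f)\le V(u-s\tilde f)$, which proves "⇐".

If the right side fails, then for each rational $s>0$ some $P_s$ satisfies $\min_yu(P_s,y)-sP_s(\tilde f)\ge V(u)$. This implies $P_s(\tilde f)\le0$. A limit point $P$ as $s\to0$ is optimal and has $P(\tilde f)\le0$. This proves "⇒".

Values are computable, so the tests that are strictly positive on $\mathcal C$ can be enumerated. By Hahn–Banach separation and the density of tests, they define $\mathcal C$.

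**Part 3.** For $t\in2^{-m}\mathbb Z\cap[0,1)$, compute $\phi_m(t)\in2^{-m}\mathbb Z\cap[0,1)$ within $2^{1-m}$ of $\Phi_\pi(t)$. Let $x_m(v)=\sum_{i\le m}v_i2^{-i}$. For all these $t$, impose
$$\big|\mathbb E_{v\sim z_n}(t-x_m(v))_+-\phi_m(t)\big|\le3\cdot2^{-m}. \tag{11}$$
Every $z_n$ that follows $\pi$ satisfies (11). Conversely, if (11) holds up to an additional $2^{-m}$, then $|z_n-\pi|_\Phi\le C2^{-m}$. By (2), this gives $W(z_n,\pi)\le C2^{-m/2}$.

Take $m=n-2$. Make the inequalities homogeneous using $\sum_vz_n(v)=1$, and divide them by 4. They then form the rows of an admissible matrix $A_n$. Unused rows are zero, as are the matrices for small $n$. Proposition 3 gives exponent 1.

**Part 2, necessity.** Compute a $2^{-Cn^k}$-optimal strategy $P$ on a grid, and output $P^N$ clipped to $[0,1]$.

**Part 2, sufficiency.** The table $\phi_m$ now takes exponential time to compute. We use the last $n$ bits of $v$ to certify it.

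*Arithmetization.* Fix a Turing machine that, on input $1^m$, writes the bits of the table at prescribed addresses and halts with its head elsewhere. View it as a nearest-neighbour cellular automaton on a cycle of $2^s$ cells, run for $2^s$ steps, where $s=m^{O(1)}$.

Identify its symbols with elements of a finite field $\mathbb F$ of characteristic 2, with the blank equal to 0. The local rule extends to a polynomial of bounded degree. On $\{0,1\}^s$, incrementing and decrementing an address are given by
$$\mathrm{inc}(x)_i=x_i+\prod_{l<i}x_l,\qquad \mathrm{dec}(x)_i=x_i+\prod_{l<i}(1+x_l).$$

Let $p_0$ be the multilinear extension of the initial configuration. It is a sum of $O(m)$ explicit products. Repeat the following round $2^s$ times. First replace $p$ by
$$\mathrm{rule}(p\circ\mathrm{dec},\ p,\ p\circ\mathrm{inc}).$$
Then, for $i=1,\dots,s$, replace $p$ by $(1-x_i)p|_{x_i=0}+x_ip|_{x_i=1}$.

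This produces polynomials $p_0,\dots,p_J$, with $J=(s+1)2^s$. Each round ends with the multilinear extension of the next configuration. So all degrees are at most $D/2$ for some $D=O(s^2)$, and $p_J$ extends the final configuration. Take $|\mathbb F|$ to be the least power of 2 that is at least $2DJ$.

*Queries.* A *query* is a pair $q=(j,x)$ with $0\le j\le J$ and $x\in\mathbb F^s$. For $j\ge1$, the value $p_j(x)$ is an explicit function of $q$ and of the values of $p_{j-1}$ at three explicit points. Let $c_q$ be the curve of degree at most 2 that passes through these points at three fixed parameters.

For a univariate polynomial $g$ of degree at most $D$, let $\mathrm{ans}(q,g)$ be the result of this explicit function when the three values are read from $g$. The *honest* polynomial $g_q=p_{j-1}\circ c_q$ gives the answer $p_j(x)$. For $j=0$, put $\mathrm{ans}(q,g)=p_0(x)$ and $g_q=0$. Both $c_q$ and $\mathrm{ans}$ are computable in space $m^{O(1)}$.

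*Constraints.* There are at most $2^r$ queries, where $r=m^{O(1)}$. Let the last $n$ bits of $v$ encode either a pair $(q,g)$ or nothing. Put
$$R_q(g)=2^r\,z_n\{v\text{ encodes }(q,g)\}.$$
Impose three families of linear constraints.

1. Each $R_q$ has total mass 1.
2. Let $q=(j,x)$ with $j\ge1$, let $a,b\in\mathbb F$, and put $q'=(j-1,c_q(a))$. Then
$$R_q\{g:g(a)=b\}=R_{q'}\{g:\mathrm{ans}(q',g)=b\}.$$
3. Inequality (11) holds with each bit of $\phi_m(t)$ replaced by $R_q\{g:\mathrm{ans}(q,g)\text{ is the symbol }1\}$, where $q=(J,\text{address of that bit})$.

Make these constraints homogeneous and divide them by $2^{r+3}$. Take $m=\lfloor n^{1/k}\rfloor$, with $k$ a large constant. For large $n$, the constraints then form an admissible matrix $A_n$, and $\delta=2^{r+3-n}$ satisfies
$$(2J|\mathbb F|+2)\,\delta\le2^{-m}.$$
For small $n$, let $A_n=0$. A vector $z_n$ that follows $\pi$ and concentrates each $R_q$ on $g_q$ satisfies all the constraints.

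*Soundness.* Suppose that $A_nz_n\ge-2^{-n}$, so that every constraint holds within $\delta$. Let $\mathrm{err}_j$ be the maximum, over $q=(j,x)$, of the $R_q$-mass of wrong answers. Then $\mathrm{err}_0=0$.

Summing constraint 2 over the wrong values $b$ gives
$$R_q\{g:g(a)\ne g_q(a)\}\le \mathrm{err}_{j-1}+|\mathbb F|\delta\qquad\text{for every }a\in\mathbb F.$$
A polynomial $g\ne g_q$ agrees with $g_q$ at no more than $D$ points. Averaging over $a$ therefore gives
$$\mathrm{err}_j\le R_q\{g:g\ne g_q\}\le\Big(1-\frac1{2J}\Big)^{-1}\big(\mathrm{err}_{j-1}+|\mathbb F|\delta\big).$$
Hence $\mathrm{err}_J\le2J|\mathbb F|\delta$. So (11) holds for the true table up to an additional $\mathrm{err}_J+2\delta\le2^{-m}$.

By Proposition 3, every $2^{-Cn}$-optimal $P$ now satisfies $W(P^N,\pi)\le C2^{-m/3}$. The game therefore forces $\pi$ with exponent $k$. ∎

## B Proofs for Section 6

### B.1 Proof of Theorem 2

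Let $T\le\infty$ be the running time of $M$. Put $F(1^n)=1^{n+1}$ for $n<T$, and leave $F$ undefined elsewhere. This map is computable in linear space. The program
$$z=\kappa_0\delta_\emptyset+\kappa_0Fz$$
has a unique solution. It is $z(1^n)=\kappa_0^{n+1}$ for $n\le T$, and zero elsewhere.

Apply Propositions 2 and 1 to obtain $u_M$. Its value is 0, and $\delta_{y_0}$ is optimal for the minimizer. By Proposition 2(b) with $\eta=0$, every optimal $P$ has at least $T+1$ atoms. If $T<\infty$, Proposition 2(a) gives a finitely supported optimal $P$, which is a finite mixture of constant generators.

A generator is affine on each set of inputs with a given activation pattern. Each pattern therefore contributes at most one atom. So a mixture with $p$ parameters in total has at most $2^p$ atoms. This proves part 1.

For part 2, let $f_j=-1/2$ if $M$ halts within $j$ steps, and $f_j=0$ otherwise. Apply the construction in the proof of Theorem 1, part 1. ∎

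### B.2 Proof of Theorem 3

For an infinite binary sequence $b$, let $\chi(b)=\sum_i2b_i3^{-i}$.

**Lemma 2.** *Let $b$ be random, and suppose that $u$ forces the law of $\chi(b)$ with exponent $k$. Then the first $K$ bits of $b$ can be sampled within total variation $2^{-K}$ by a circuit of size polynomial in $K$ and $\operatorname{cap}_u(2^{-CK^k})$.*

*Proof.* In a net with $p$ parameters in $[-1,1]$, all activations and all error amplification factors are at most $2^{\mathrm{poly}(p)}$. Rounding the input and the parameters gives a circuit of size $\mathrm{poly}(p,s)$ whose output law is within $W$-distance $2^{-s}$ of the generator's law.

The payoff is Lipschitz. So, with $s=O(K^k)$, we obtain a circuit that samples a $2^{1-CK^k}$-optimal strategy $P$. For $C$ large, $P^N$ is within $W$-distance $6^{-K}/4$ of the law of $\chi(b)$.

Sample $P^N$ by rejection. With $O(K)$ trials, this fails with probability at most $2^{-K-1}$. Then decode to the nearest Cantor interval of depth $K$. These intervals are at least $3^{-K}$ apart, so Markov's inequality bounds the decoding error by $2^{-K-1}$. ∎

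**(a) ⇒ (b)** is immediate.

**(b) ⇒ (c).** Let $b$ be the concatenation of independent samples from $\pi_1,\pi_2,\dots$. The law of $\chi(b)$ is computable in exponential time. Apply Theorem 1, part 2, and then Lemma 2 with $K=n(n+1)/2$.

**(c) ⇒ (a).** Fix a player, and put $m=\lfloor n/d\rfloor$. Let $\pi_n$ encode an optimal strategy, found by linear programming, for the game restricted to $(2^{-m}\mathbb Z\cap[0,1))^d$. This strategy is $O(2^{-m})$-optimal in the full game. By (c), a polynomial-size circuit samples it within $2^{-n}$, using $K=\mathrm{poly}(n)$ fair bits.

A ReLU net extracts these bits from a uniform $z$ by repeating
$$b=\big(L(z-\tfrac12)\big)_+-\big(L(z-\tfrac12)-1\big)_+,\qquad z\leftarrow2z-b,$$
where $L=2^{n+K}$. All $K$ bits are correct except with probability at most $K/L\le2^{-n}$. Multiplication by $L$ takes $n+K$ doublings, and each doubling uses weights in $[-1,1]$.

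The gates AND and NOT are $(b+b'-1)_+$ and $1-b$. Simulating the circuit and clipping its output to the cube gives an $O(2^{-m})$-optimal generator of size $\mathrm{poly}(n)$.

**EXP ⊆ P/poly implies (c).** The quantile function of $\pi_n$, evaluated at $3n$-bit arguments, is computable in exponential time. It therefore has polynomial-size circuits. On fair bits, these circuits sample $\pi_n$ within $2^{-n}$.

**(c) implies EXP ⊆ NP/poly.** We use the lower-bound protocol of Goldwasser and Sipser (1986). Given a circuit and a rational $\theta>0$, consider the promise problem whose yes-instances have acceptance probability at least $\theta$ and whose no-instances have acceptance probability at most $\theta/2$. This problem is in AM, so it has polynomial-size nondeterministic circuits.

For $\mathcal L\in$ EXP, let $\pi_{n+4}$ be the law of $(w,\mathcal L(w),000)$, with $w$ uniform in $\{0,1\}^n$. Its sampler outputs $(w,1,000)$ with probability at least $\frac{15}{16}2^{-n}$ if $w\in\mathcal L$, and at most $\frac1{16}2^{-n}$ otherwise. Hence $\mathcal L\in$ NP/poly.

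**The polynomial lower bound.** Let $\mathcal L$ be the hard linear-space language. Choose $n\ge1$ with probability $2^{-n}$, choose $w\in\{0,1\}^n$ uniformly, and let
$$b=1^n\,0\,w\,\mathcal L(w)\,000\ldots$$
Let $\pi$ be the law of $\chi(b)$. Summing over $n\le m+1$ computes $\Phi_\pi$ within $2^{-m}$ in space $O(m)$. By Theorem 1, part 3, a shallow game $u$ forces $\pi$ with exponent 1.

The prefix $1^n0w1$ has probability $4^{-n}\mathcal L(w)$. Lemma 2 with $K=2n+4$, followed by the lower-bound protocol, gives nondeterministic circuits for $\mathcal L$ at length $n$. Their size is polynomial in $n$ and $\operatorname{cap}_u(2^{-Cn})$. Hence $\operatorname{cap}_u(2^{-Cn})\ge2^{\Omega(n)}$ for all large $n$. Since $\operatorname{cap}_u$ is monotone in ε, the bound $\operatorname{cap}_u(\varepsilon)\ge\varepsilon^{-c}$ follows. ∎
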